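# Exact Geometric Bipartite Matching on a Small Grid is Non-uniformly Equivalent to Matching with Large Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parallel complexity of the exact Euclidean minimum-weight perfect matching (EWPM) problem for two sets of $n$ points on an integer grid of side $\mathrm{poly}(n)$. Bhore, Equbal and Gurjar showed that in the plane the problem is in NC if an additive error of $1/\mathrm{poly}(n)$ is allowed. They also showed that this precision does not identify the optimum.

We show that the remaining bits of the distances can encode arbitrary edge weights. Under non-uniform NC reductions, exact EWPM in the plane is equivalent to minimum-weight perfect matching in planar bipartite graphs with *binary* weights. In every fixed dimension $d\ge3$, it is equivalent to the same problem in all bipartite graphs. The hardness direction also holds under uniform Quasi-NC reductions.

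Consequently, exact EWPM in $\mathbb R^3$ is not in NC unless the class CC, for which stable marriage is complete, lies in both NC/poly and Quasi-NC. If the points carry binary masses, the problem is P-hard under both kinds of reduction, already on a polynomial grid in the plane.

## 1 Introduction

Minimum-weight perfect matching has fast parallel algorithms when the weights have $O(\log n)$ bits. Mulmuley, Vazirani and Vazirani [MVV87] placed it in RNC. Fenner, Gurjar and Thierauf [FGT16] placed the bipartite case in Quasi-NC, the class of problems with uniform circuits of quasi-polynomial size and polylogarithmic depth. The planar case is in NC [AV20, San18], and bipartite matching was recently shown to be in NC as well [CGGRT26].

Much less is known when the weights are written in binary. The problem is then known neither to be in RNC nor to be P-complete (see [GHR95]). It is hard for CC, the class of problems that reduce to evaluating a comparator circuit. Stable marriage is complete for CC [MS92], and CC is conjectured not to be contained in NC [CFL14].

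**Geometric Bipartite Matching.** Let $A$ and $B$ be disjoint sets of $n$ points each in $\{0,\dots,N\}^d$. The problem $\mathsf{EWPM}_d$ asks for a perfect matching between $A$ and $B$ of minimum total Euclidean length. Throughout, $d$ is fixed and $N$ is given in unary, so the grid has polynomial size.

Bhore, Equbal and Gurjar [BEG24] gave an NC algorithm for $\mathsf{EWPM}_2$ with additive error $1/\mathrm{poly}(n)$. In higher dimensions, rounding the distances and applying [MVV87] or [FGT16] gives the same error in RNC or Quasi-NC. They also proved, by the pigeonhole principle, that the two lightest matchings can be exponentially close. Their opening question therefore remains for the exact problem, in the plane and in the higher dimensions that they propose to study.

**Question 1.** *Is exact EWPM on a polynomial grid in NC?*

There is some reason to hope so. A point is described by $O(\log n)$ bits, and every edge length comes from the fixed list $\sqrt1,\sqrt2,\dots,\sqrt{dN^2}$. The close matchings of [BEG24] are a numerical coincidence, and their existence does not make the optimum hard to find. We show that such coincidences can be controlled well enough to compute with.

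### 1.1 Our Contribution

An instance of $\mathsf{Transport}$ is a bipartite graph with non-negative integer masses $\mu(v)$ and edge weights $w(e)$, all in binary. A *plan* is a vector $x\ge0$ with $\sum_{e\ni v}x_e=\mu(v)$ for every vertex $v$. We are promised that a plan exists, and we must find an integral plan of minimum weight. The case $\mu\equiv1$ is minimum-weight perfect matching with binary weights, which we call $\mathsf{Assign}$. The prefix $\mathsf{Planar}$ restricts the graph to be planar.

The problem $\mathsf{EMD}_2$ is $\mathsf{EWPM}_2$ with binary masses on the points. It asks for an optimal integral plan for the earth mover's distance between two images.

A *reduction* consists of two maps. The first transforms the instance, and the second turns any optimal solution of the new instance into an optimal solution of the old one. In an *NC/poly reduction*, both maps have non-uniform circuits of polynomial size and polylogarithmic depth. In a *Quasi-NC reduction*, they have uniform circuits of quasi-polynomial size and polylogarithmic depth.

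**Theorem 1.** *Each of the following holds both under NC/poly reductions and under Quasi-NC reductions.*

1. $\mathsf{PlanarAssign}$ *reduces to* $\mathsf{EWPM}_2$.
2. $\mathsf{Assign}$ *reduces to* $\mathsf{EWPM}_3$.
3. $\mathsf{PlanarTransport}$ *reduces to* $\mathsf{EMD}_2$.

*For every fixed $\varepsilon>0$, parts 1 and 2 remain true if the Euclidean problem is solved only up to additive error $2^{-n^\varepsilon}$.*

The last sentence shows that the hardness does not come from the difficulty of comparing sums of square roots. Polynomially many bits of each distance suffice to solve our instances. Theorem 1 has the following consequences for Question 1.

**Theorem 2.** *Let $\mathcal C$ be either NC/poly or Quasi-NC.*

1. *If $\mathsf{EWPM}_3$ is in $\mathcal C$, then $\mathrm{CC}\subseteq\mathcal C$.*
2. *If $\mathsf{EMD}_2$ is in $\mathcal C$, then $\mathrm{P}\subseteq\mathcal C$.*

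Both theorems are proved in Section 3, using a lemma on sums of square roots from Section 2. In Section 4 we prove a converse.

**Theorem 3.** *Under NC/poly reductions, $\mathsf{EWPM}_2$ reduces to $\mathsf{PlanarAssign}$, and $\mathsf{EWPM}_d$ reduces to $\mathsf{Assign}$ for every fixed $d$.*

Thus, non-uniformly, planarity is the only advantage that geometry gives the exact problem, and in three dimensions it gives none. We do not decide Question 1 for unit masses in the plane. We show that its non-uniform version is the same question as whether $\mathsf{PlanarAssign}$ is in NC/poly.

### 1.2 Related Work

The closest earlier result is the precision lower bound of [BEG24]. We borrow from it the idea of realizing lengths $\sqrt{q^2+\Delta^2}$ by moving points of a long path sideways. Our upper bound in the plane uses its observation that edges of near-minimum matchings do not cross.

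Very small sums of square roots are known to exist by counting [CL10, EHS24]. Explicit examples use finite differences [QW06] or, following Graham, solutions of the Prouhet–Tarry–Escott problem; see [Ste24]. We need more than one small sum: we need to approximate every integer multiple of a common unit over an exponential range. Our uniform construction uses the products $\prod(1-z^a)$ of Erdős and Szekeres [ES59], with bounds due to Odlyzko [Odl82] and to Belov and Konyagin [BK96]. In the other direction, Balaji and Datta [BD24] showed that sums of square roots of unary integers can be compared with polynomial advice. The second half of Theorem 3 is a direct use of their advice.

Embedding bipartite graphs in grid graphs is a standard technique [IPS82]. For Theorem 2(2), we use a nested network in the style of Zadeh [Zad73]. It evaluates a recurrence of the kind used in the P-completeness proofs for list scheduling [HM87] and for the iterated mod problem [KR89].

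## 2 Writing Numbers with Distances

For a positive integer $q$, let
$$h(x)=\sqrt{q^2+x^2}-q .$$
A segment of length $q$ grows by $h(x)$ when one endpoint moves sideways by $x$. In this section we show that, after a change of unit, every $s$-bit number is close to a short signed sum of values of $h$ at small integers.

**Lemma 1.** *For every sufficiently large $s$ there is an integer $Y_0\ge s$ with the following property. For all integers $q\ge Y\ge Y_0$ there is a real $\lambda\ge(2q)^{-s^{O(1)}}$ such that each integer $0\le w<2^s$ has a sum*
$$\mathrm{val}(w)=\sum_{r=1}^{Y}\epsilon_r\,h(\Delta_r),\qquad \epsilon_r\in\{-1,1\},\quad \Delta_r\in\{0,\dots,Y\},$$
*with $|\mathrm{val}(w)-\lambda w|\le\lambda/(4s)$. If $q\le Y^{O(1)}$, the terms can be computed from $w$ by circuits of size $Y^{O(1)}$ and depth $\mathrm{polylog}(Y)$. We can take either*

- *(a) $Y_0=s^{O(1)}$, with non-uniform circuits, or*
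- *(b) $Y_0=2^{\Theta(\log^4s)}$, with uniform circuits.*

The proof has three steps. We first find small integer coefficients that cancel many terms of the Taylor series of $h$. By dilating this one sum, we then obtain sums of many consecutive binary orders of magnitude. Finally, we use those sums as a number system.

### 2.1 Vanishing Moments

For $c\in\mathbb Z^D$, let $m_i(c)=\sum_{j=1}^Dc_jj^{2i}$. We use the following theorem.

**Theorem 4** ([BK96]). *For every $\ell\ge3$ there are integers $e_1\ge\dots\ge e_\ell\ge0$ with sum $\ell$, and a real $e_0=O(\log^3\ell)$, such that $e_0+\sum_{a=1}^\ell e_a\cos(a\theta)\ge0$ for all real $\theta$.*

**Lemma 2.** *For every $k\ge2$ there is a non-zero $c\in\mathbb Z^D$, with $D\le8k^3$, such that $m_i(c)=0$ for $1\le i<k$. We can require either*

- *(a) $\|c\|_1\le D$, or*
- *(b) $\|c\|_1\le2^{O(\log^4k)}$, with $c$ computable by uniform circuits of size $2^{O(\log^4k)}$ and depth $\mathrm{polylog}(k)$.*

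*Proof.* (a) Let $D=8k^3$. As $c$ ranges over $\{0,1\}^D$, the tuple $(m_1,\dots,m_{k-1})$ takes at most $\prod_{i=1}^{k-1}(D+1)^{2i+1}\le(D+1)^{k^2}<2^D$ values. Take the difference of two vectors with the same tuple.

(b) Apply Theorem 4 with $\ell=2k$, and let
$$P(z)=\prod_{a=1}^{\ell}(1-z^a)^{e_a}=\sum_{j=0}^Dc_jz^j .$$
Here $1\le D\le\ell^2$ and $c_D\ne0$. Since $P$ has a zero of order $2k$ at $1$, we have $\sum_jc_jj^i=0$ for all $i<2k$. So $(c_1,\dots,c_D)$ has the required moments.

We bound the coefficients as in [Odl82]. For $0<r<1$ we have $r|1-e^{\mathrm i\varphi}|^2\le|1-re^{\mathrm i\varphi}|^2$ and $\ln|1-re^{\mathrm i\varphi}|=-\sum_{p\ge1}r^p\cos(p\varphi)/p$. Hence
$$\ln|P(e^{\mathrm i\theta})|\le\frac\ell2\ln\frac1r-\sum_{p\ge1}\frac{r^p}{p}\sum_ae_a\cos(ap\theta)\le\frac\ell2\ln\frac1r+e_0\ln\frac1{1-r}.$$
For $r=1-1/\ell$, this is $O(\log^4\ell)$. Every coefficient of $P$ is at most its maximum modulus on the unit circle, which gives the bound on $\|c\|_1$.

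It remains to find such a $P$. Integrating the inequality of Theorem 4 against $1-\cos\theta$ gives $e_1\le2e_0$. A non-increasing sequence is determined by the numbers $|\{a:e_a\ge i\}|$ for $1\le i\le e_1$. So there are only $2^{O(\log^4\ell)}$ candidate sequences with sum $\ell$ and $e_1=O(\log^3\ell)$. We expand all their products in parallel and keep one with the smallest coefficient sum in absolute value. ∎

### 2.2 A Ladder of Small Sums

Fix $c$ as in Lemma 2. Let $S=\|c\|_1$, $K=8D$, $T_0=4K^2$ and $T=16K^4$. For an integer $t$, consider
$$F(t)=\sum_{j=1}^Dc_j\,h(tj).$$
We have no useful control over the first non-zero moment of $c$, so we cannot rely on the leading term of $F$. Markov's inequality avoids this difficulty.

**Lemma 3.** *Let $q\ge\max\{S,(2TD)^2\}$. There is a rational $\eta\ge(2q)^{-2D}$, and for each $0\le i\le k$ there are an integer $t_i\in[0,T]$, a sign $\sigma_i$ and an integer $\beta_i\in[2^i,2^{i+1})$, such that*
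$$|\sigma_iF(t_i)-\eta\beta_i|\le2\eta .$$
*All of these can be computed in NC from $c$, $q$ and $k$.*

*Proof.* For $0\le t\le T$, the binomial series gives
$$F(t)=\sum_{i\ge k}\binom{1/2}{i}q^{1-2i}\,m_i(c)\,t^{2i},\qquad\text{where}\quad 2\cdot4^{-i}\le\left|\binom{1/2}{i}\right|\le1 .$$
Let $Q(t)$ be the sum of the terms with $i\le4D$. It has degree at most $K$. Since $|m_i(c)|\le SD^{2i}$ and $(TD/q)^2\le1/(4q)$,
$$|F(t)-Q(t)|\le qS\sum_{i>4D}(4q)^{-i}\le q^2(4q)^{-4D}\le(2q)^{-2D}.\tag{1}$$

Let $\|Q\|_u$ be the maximum of $|Q|$ on $[0,u]$, and let $J(u)$ be its maximum over the integers in $[0,u]$. Markov's inequality says that a real polynomial $p$ of degree at most $K$ satisfies $\|p'\|_u\le(2K^2/u)\|p\|_u$. Applying it $r$ times, we get
$$\|Q^{(r)}\|_u\le(2K^2/u)^r\,\|Q\|_u.\tag{2}$$
We use (2) in three ways.

*$Q$ is not too small.* The Vandermonde-type matrix $(j^{2i})_{1\le i,j\le D}$ is non-singular. Hence $m_\kappa(c)$ is a non-zero integer for some $\kappa\le D$. Taking $u=T_0$ and $r=2\kappa$ in (2),
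$$\|Q\|_{T_0}\ge|Q^{(2\kappa)}(0)|\ge2\cdot4^{-\kappa}q^{1-2\kappa}\ge2(2q)^{-2D}.$$

*$Q$ grows by a large factor.* It vanishes to order at least $2k$ at $0$. By Taylor's theorem, and (2) with $u=T$ and $r=2k$,
$$\|Q\|_{T_0}\le(2K^2T_0/T)^{2k}\,\|Q\|_T=4^{-k}\|Q\|_T .$$

*$Q$ grows in small steps.* Let $u\ge T_0$ be an integer. By (2), $|Q'|\le\|Q\|_u/2$ on $[0,u]$. Every point of $[0,u]$ is within distance $1$ of an integer in $[0,u-1]$. So $\|Q\|_u\le J(u-1)+\|Q\|_u/2$, and therefore
$$J(u)\le\|Q\|_u\le2J(u-1)\le 2J(u).$$

Put $\eta=J(T_0)$. These three facts show that $\eta\ge(2q)^{-2D}$, that $J(T)\ge4^k\eta/2\ge2^k\eta$, and that $J$ at most doubles in each step from $T_0$ to $T$. For $0\le i\le k$, the first $u\ge T_0$ with $J(u)\ge2^i\eta$ therefore has $J(u)<2^{i+1}\eta$. Let $t_i\le u$ be an integer at which $J(u)$ is attained.

Let $\sigma_i$ be the sign of $Q(t_i)$, and let $\beta_i=\lfloor|Q(t_i)|/\eta\rfloor$. The rounding contributes an error of at most $\eta$, and so does (1). Finally, the rationals $Q(0),\dots,Q(T)$ have polynomial bit length, and they can be computed and compared in NC. ∎

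### 2.3 Digits

The numbers $\beta_i$ are only roughly powers of two. The greedy way of expanding a number in terms of them is sequential, so the uniform case needs another method. Note that $\beta_0=1$.

**Lemma 4.** *Every power $2^j$ with $0\le j\le k$ can be written as $\sum_id_i\beta_i$ with integers $d_i$. We can require either (a) $\sum_i|d_i|\le3(k+1)$, or (b) $\sum_i|d_i|\le k^{O(\log k)}$, with the $d_i$ computable in NC from the $\beta_i$.*

*Proof.* (a) Since $\beta_{i+1}<4\beta_i$ and $\beta_0=1$, the greedy expansion has digits at most $3$ and leaves no remainder.

(b) Call $2^j=\sum_id_i\beta_i+r$ a *$p$-expansion* if $|r|\le2^{j-p}$, and call $\sum_i|d_i|$ its norm. Every power has a $2$-expansion of norm at most $8$: divide by $\beta_{j-3}$ if $j\ge3$, and by $\beta_0$ otherwise.

Suppose that all the powers have $p$-expansions of norm at most $Z$. Take the one for $2^j$, write $|r|$ in binary, and replace each power of two that occurs by its own $p$-expansion. The new remainder has absolute value at most $\sum_{j'\le j-p}2^{j'-p}<2^{j-2p+1}$. So we obtain a $(2p-1)$-expansion of norm at most $(k+2)Z$.

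We do this for all $j$ in parallel. After $O(\log k)$ rounds we have $p>k$, and then every remainder, being an integer, is zero. ∎

**Proof of Lemma 1.** Let $k=2s$, and use version (a) or version (b) of Lemmas 2 and 4 throughout. Adding the expansions of the powers of two in $2^sw$, we get
$$2^sw=\sum_id_i\beta_i,\qquad\sum_i|d_i|\le Z,$$
where $Z=s^{O(1)}$ in case (a) and $Z=s^{O(\log s)}$ in case (b). Choose $Y_0\ge\max\{s,ZS,(2TD)^2\}$ of the stated order. Define
$$\mathrm{val}(w)=\sum_id_i\sigma_iF(t_i),\qquad\lambda=2^s\eta .$$
This is a signed sum of at most $ZS\le Y$ values of $h$ at integers in $[0,TD]$, and we pad it with terms $h(0)=0$. By Lemma 3,
$$|\mathrm{val}(w)-\lambda w|\le2\eta Z\le\lambda/(4s)$$
for large $s$. In case (a), the terms belonging to each power of two are wired into the circuit. In case (b), they are computed by Lemmas 2–4. ∎

## 3 Lower Bound

In this section we prove Theorems 1 and 2. We first replace the given graph by a grid graph in which all edges have the same length. Then we move some of its points sideways, so that the weights reappear in the low-order bits of the distances.

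Fix an instance $(G,\mu,w)$ of $\mathsf{Transport}$ with sides $V_1$ and $V_2$. We may assume that $G$ has no isolated vertices and that $U=\max_v\mu(v)$ is positive. Choose $s$ so that $G$ has at most $s$ vertices and at most $s$ edges, and all weights are below $2^s$. Let $Y\ge Y_0$, with $Y_0$ as in Lemma 1.

### 3.1 Drawing the Graph on the Grid

We draw each vertex as a horizontal *bar*, and each edge as a vertical segment joining the bars of its endpoints. For planar graphs we use a visibility representation.

**Theorem 5** ([TV91], with the embedding algorithm of [RR94]). *For a planar graph with at most $s$ vertices, one can compute in NC such a drawing with integer coordinates in $[0,O(s)]$ and the following properties. The bars are pairwise disjoint, an edge meets no bars other than those of its endpoints, and two edges share at most an endpoint.*

If $G$ is not planar, we give each vertex its own row and each edge its own column, and we let every bar span all the columns.

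**Construction 1.** Let $L=4Y+2$. Double all $x$-coordinates. Move a bar in row $y$ to row $Ly$ if its vertex is in $V_1$, and to row $Ly+1$ if it is in $V_2$. In the planar case, the edges remain vertical segments. In the non-planar case, the bars lie in the plane $z=0$, and each edge rises from one bar to $z=2$, runs along its column, and descends to the other bar.

Let $H$ be the graph formed by the lattice points and unit segments of this drawing. Colour a point red if the sum of its coordinates is even, and blue otherwise. Give the leftmost point of the bar of $v$ mass $\mu(v)$, and give every other point mass $U$.

The following properties are immediate.

- (I) Two points of $H$ at distance $1$ are adjacent in $H$. Indeed, distinct columns of the drawing are at least $2$ apart, as are bars that share a column. In the non-planar case, edges pass over bars at height $2$.
- (II) A red and a blue point that are not adjacent are at distance at least $\sqrt3$, because their squared distance is odd.
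- (III) The ends of the bar of $v$, and the points where edges attach to it, are red if $v\in V_1$ and blue if $v\in V_2$. So each edge $e$ of $G$ becomes a path $P_e$ of odd length.
- (IV) Each $P_e$ has a straight part, parallel to the $y$-axis, with at least $4Y$ edges.

Number the edges of $P_e$ from one end, and call them *odd* or *even* accordingly.

**Claim 1.** *The plans of $H$ correspond bijectively to the plans $x$ of $G$. In this correspondence, the odd edges of $P_e$ carry $x_e$ and the even edges carry $U-x_e$.*

*Proof.* The inner points of $P_e$ have mass $U$ and degree two. So in any plan of $H$, the edges of $P_e$ alternately carry $x_e$ and $U-x_e$, for some $x_e\geq 0$.

Let the bar of $v$ be $u_0,u_1',u_1,\dots,u_r',u_r$. Paths attach only at the points $u_i$. Let $X_i$ be the sum of $x_e$ over the paths attached at $u_0,\dots,u_i$. The mass constraints, read from left to right, force $u_iu_{i+1}'$ to carry $\mu(v)-X_i$, and $u_{i+1}'u_{i+1}$ to carry $U-\mu(v)+X_i$. The constraint at $u_r$ then says that $X_r=\mu(v)$. So $x$ is a plan of $G$.

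Conversely, if $x$ is a plan of $G$, all these amounts are non-negative because $\mu(v)\le U$. ∎

### 3.2 Weight Scheme

Let $\nu=O(s^2Y)$ be an upper bound on the number of points of $H$ that depends only on $s$ and $Y$. Put $q=20\nu Y$, and apply Lemma 1.

**Construction 2.** Multiply all coordinates of $H$ by $q$. For each edge $e$ of $G$, write $\mathrm{val}(w(e))=\sum_{r=1}^Y\epsilon_rh(\Delta_r)$. In the straight part of $P_e$, mark $Y$ edge-disjoint blocks of four consecutive edges.

In block $r$, choose three consecutive edges $p_0p_1,p_1p_2,p_2p_3$ such that $p_0p_1$ is odd if $\epsilon_r=1$ and even if $\epsilon_r=-1$. Move both $p_1$ and $p_2$ by $\Delta_r$ in the $x$-direction. Let $A$ be the resulting red points and $B$ the resulting blue points, with their masses.

The move leaves $|p_1p_2|=q$. It lengthens $p_0p_1$ and $p_2p_3$, which have the same parity, by $h(\Delta_r)$ each. No other edge of $H$ changes.

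By Claim 1, the plan of $H$ corresponding to $x$ therefore has Euclidean cost
$$C_0+2\sum_{e}x_e\,\mathrm{val}(w(e)),\tag{3}$$
where $C_0$ does not depend on $x$.

Every edge of $H$ has length between $q$ and $q+Y^2/(2q)$. By (II), every other red–blue pair has length at least $\sqrt3q-2Y\ge3q/2$. Also, $\nu Y^2/(2q)<q/4$.

We will use a standard fact. The difference of two plans is a positive combination of simple cycles with alternating signs, and each cycle agrees in sign with the difference on all its edges.

**Claim 2.** *Every optimal Euclidean plan between $A$ and $B$ is supported on $H$, and the corresponding plan of $G$ has minimum weight.*

*Proof.* Let $\pi$ be an optimal plan, and let $\pi_0$ be any plan supported on $H$. Suppose that $\pi$ uses a pair outside $H$. Then some cycle of $\pi-\pi_0$ contains this pair with a positive sign.

The negative edges of this cycle are used by $\pi_0$, so they lie in $H$. There are as many positive edges as negative ones, and at most $\nu$ of each. The positive edges are therefore longer in total than the negative ones, by at least $q/2-q/4>0$. Subtracting a small multiple of the cycle from $\pi$ gives a cheaper plan, which is a contradiction.

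So $\pi$ corresponds to a plan $x$ of $G$, and $x$ minimizes (3). Suppose that some plan $x'$ has smaller weight. Then some cycle of $x'-x$ has negative signed weight, which is at most $-1$ by integrality. The cycle has at most $s$ edges, so its signed value under $\mathrm{val}$ is at most $-\lambda+s\cdot\lambda/(4s)<0$. Adding a small multiple of it to $x$ decreases (3), which is again a contradiction. ∎

**Proof of Theorem 1.** The constructions produce between $Y$ and $\nu$ points of each colour, with coordinates at most $Y^{O(1)}$. The points lie in the plane if $G$ is planar, and in $\mathbb R^3$ otherwise. If $\mu\equiv1$, all the masses are $1$, and we have an instance of EWPM.

By Claim 2, an optimal solution of the given instance can be read off the first edges of the paths $P_e$. Take $Y=Y_0$. Lemma 1(a) gives an NC/poly reduction, and Lemma 1(b) gives a Quasi-NC reduction.

For the last statement, let $\mu\equiv1$. A perfect matching inside $H$ has length at most $nq+q/4$, and any other has length at least $nq+q/2$. Now consider a matching of $H$ that corresponds to a non-optimal matching of $G$. By (3), its length exceeds the minimum by at least $2(\lambda-2\cdot\lambda/4)=\lambda$.

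So any additive error below $\min\{\lambda,1\}$ is harmless. We have $\log(1/\lambda)\le s^{O(1)}\log Y$ and $n\ge Y$. Taking $Y=\max\{Y_0,s^{C}\}$, for a large enough constant $C=C(\varepsilon)$, makes $2^{-n^\varepsilon}<\lambda$. ∎

### 3.3 Hardness for CC and P

We need the usual translation of flows into transportation.

**Claim 3.** *A feasible minimum-cost flow instance on a planar digraph, with non-negative costs, reduces in NC to $\mathsf{PlanarTransport}$.*

*Proof.* Subdivide each arc $e=(p,r)$ by a node whose mass is the capacity $u_e$. The edge from this node to $p$ has the cost of $e$, and the edge to $r$ has cost $0$. Give each original vertex a mass equal to its supply plus the capacities of its incoming arcs. A flow $f$ corresponds to the plan that puts $f_e$ on the first edge and $u_e-f_e$ on the second. ∎

**Claim 4.** *Evaluating a circuit of NAND gates reduces in NC to $\mathsf{PlanarTransport}$.*

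*Proof.* We first turn the circuit into a recurrence on one integer, and then turn the recurrence into a network.

*The recurrence.* Number the gates $1,\dots,\ell$ topologically, treating the inputs as constant gates. We may assume that gate $\ell$ is an extra NAND gate, both of whose inputs are the output gate $o$. Let $\tau_g=1$ if gate $g$ is true, and $\tau_g=-1$ otherwise.

Let $a_{fg}$ be the number of wires from $f$ to $g$. Let $\kappa_g=1$ for a NAND gate, and $\kappa_g=\tau_g$ for a constant gate. Then $\kappa_g-\sum_{f<g}a_{fg}\tau_f$ belongs to $\{3,1,-1\}$ and has sign $\tau_g$.

Put $m=2\ell-2$ and $y_0=\sum_g\kappa_g4^{\ell-g}$. For $g<\ell$, put
$$\alpha_{2g-1}=2\cdot4^{\ell-g}+\sum_{j>g}a_{gj}4^{\ell-j},\qquad\alpha_{2g}=4^{\ell-g}.$$
Define $y_i=y_{i-1}-\mathrm{sgn}(y_{i-1})\,\alpha_i$. We show by induction on $g$ that
$$y_{2g-2}=\sum_{j\ge g}\Big(\kappa_j-\sum_{f<g}a_{fj}\tau_f\Big)4^{\ell-j}.$$
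Every digit in this sum has absolute value at most $3$. So the sign of the sum is the sign of its non-zero leading digit, which is $\tau_g$. Step $2g-1$ therefore subtracts $a_{gj}\tau_g$ from each later digit and changes the leading digit to $\pm1$. Step $2g$ then clears the leading digit. This completes the induction.

In particular, $y_m=1-2\tau_o$. The numbers $z_i=|y_i|$ satisfy
$$z_i=|z_{i-1}-\alpha_i|,$$
and the circuit outputs true if and only if $z_m=1$.

*The network.* Level $i$, for $0\le i\le m$, has two vertices $p_i$ and $r_i$. For $1\le i\le m$ there are arcs $p_{i-1}\to p_i$ and $r_{i-1}\to p_i$ of cost $2^{m-i}$, and arcs $r_i\to p_{i-1}$ and $r_i\to r_{i-1}$ of cost $0$. There is a final arc $p_m\to r_m$ of cost $0$. All capacities are $z_0+\sum_i\alpha_i$.

The supply of $p_0$ is $z_0-\alpha_1$, that of $p_i$ is $-\alpha_{i+1}$ for $0<i<m$, and that of $p_m$ is $0$. The supply of $r_i$ is the negative of the supply of $p_i$.

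This network is planar. Place level $i$ at $(\pm(i+1),0)$ for even $i$, and at $(0,\pm(i+1))$ for odd $i$. Consecutive levels then form nested rhombi, and the final arc goes around the outside.

Consider a feasible flow. Let $Z_i$ be the flow entering $p_i$ from level $i-1$, and let $Z_0=z_0$. The levels below $i$ have total supply zero, so $r_i$ sends the same amount $Z_i$ back to level $i-1$. Hence $p_{i-1}$ sends a net amount $Z_{i-1}-\alpha_i$ to level $i$, and $r_{i-1}$ sends the negative of this amount. It follows that
$$\xi_i:=Z_i-|Z_{i-1}-\alpha_i|\ge0 .$$
There is a feasible flow with all $\xi_i=0$: at each level, the vertex with a surplus sends it to $p_i$, and $r_i$ covers the deficit of the other vertex. This flow has $Z_i=z_i$.

For any feasible flow, induction gives $|Z_i-z_i|\le\sum_{j\le i}\xi_j$. Therefore $Z_i-z_i\ge\xi_i-\sum_{j<i}\xi_j$, and
$$\sum_{i=1}^m2^{m-i}(Z_i-z_i)\ge\sum_{i=1}^m\xi_i\Big(2^{m-i}-\sum_{i<j\le m}2^{m-j}\Big)=\sum_{i=1}^m\xi_i .$$
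The left side is the extra cost of this flow over the one with all $\xi_i=0$. So every optimal flow has all $\xi_i=0$, and it sends $z_m$ along the final arc. Now apply Claim 3. ∎

**Proof of Theorem 2.** Computing the lexicographically first maximal matching of a bipartite graph is complete for CC [MS92, CFL14]. Give the $i$th of its $m$ edges, in lexicographic order, the profit $2^{m-i}$. That matching is then the unique one of maximum profit.

Pad the two sides to equal size, add all missing edges with profit $0$, and give each edge the weight $2^m$ minus its profit. This is an NC reduction to $\mathsf{Assign}$, so part 1 follows from Theorem 1(2). Part 2 follows from Claim 4 and Theorem 1(3), since evaluating NAND circuits is P-complete [GHR95]. Both choices of $\mathcal C$ are closed under the corresponding reductions. ∎

## 4 Upper Bound

In this section we prove Theorem 3. The irrational lengths are removed by the following advice.

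**Lemma 5** ([BD24]; see also [FT87]). *For every $R$ there are positive integers $\rho_1,\dots,\rho_R$ of $R^{O(1)}$ bits such that $\sum_ac_a\rho_a$ and $\sum_ac_a\sqrt a$ have the same sign for every $c\in\mathbb Z^R$ with $\|c\|_1\le R$.*

*Proof.* The requirements are homogeneous linear equations and strict inequalities in $\rho$, with integer coefficients of absolute value at most $R$. They have the real solution $\rho_a=\sqrt a$. By scaling, each condition "$>0$" can be replaced by "$\ge1$". A feasible system of this kind has a rational solution of polynomial bit length, by Cramer's rule. Clear its denominators. ∎

Take $R=\max\{2n,dN^2\}$ and replace each length $\sqrt a$ by $\rho_a$. This reduces $\mathsf{EWPM}_d$ to $\mathsf{Assign}$.

In the plane, we must also produce a planar graph. We cannot perturb the points into general position, because this may change the exact optimum. Say that two segments *cross* if they meet in a single point that is interior to both.

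**Claim 5.** *For an instance of $\mathsf{EWPM}_2$, one can compute in NC/poly a set $E'\subseteq A\times B$ that contains every optimal matching and in which no two segments cross.*

*Proof.* Suppose that $a_1b_1$ and $a_2b_2$ cross. By the strict triangle inequality,
$$|a_1b_1|+|a_2b_2|-|a_1b_2|-|a_2b_1|>0 .$$
This number is an algebraic integer of degree at most $16$, and its conjugates have absolute value at most $6N$. Its norm is a non-zero integer, so the number is at least $(6N)^{-15}$.

Let $\Lambda=(2n+2)(6N)^{15}$, and give each pair the weight $\tilde w(ab)=\lfloor\Lambda|ab|\rfloor$. These weights are polynomially bounded. So we can find a $\tilde w$-minimum perfect matching $\tilde M$ in NC/poly, by fixing the random bits of the amplified algorithm of [MVV87]. Shortest paths in its residual graph give, in NC, potentials $\phi$ such that
$$\mathrm{sl}(ab)=\tilde w(ab)-\phi(a)-\phi(b)\ge0$$
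for all pairs, with equality on $\tilde M$. Let $E'$ consist of the pairs with $\mathrm{sl}(ab)<n$.

An optimal Euclidean matching $M^*$ has $\tilde w(M^*)<\tilde w(\tilde M)+n$. Its total slack is therefore less than $n$, and so $M^*\subseteq E'$. If two segments $a_1b_1$ and $a_2b_2$ of $E'$ crossed, we would have
$$\mathrm{sl}(a_1b_2)+\mathrm{sl}(a_2b_1)<2n+2-\Lambda(6N)^{-15}=0,$$
which is impossible. ∎

**Proof of Theorem 3.** It remains to treat $\mathsf{EWPM}_2$. Segments of $E'$ may still overlap along a line, so we pass to a flow problem.

Let $\Gamma$ be the graph on $A\cup B$ that joins two points if they are consecutive input points on some segment of $E'$. No edge of $\Gamma$ contains an input point in its interior, and no two edges cross. So $\Gamma$ is a plane graph.

Replace each edge of $\Gamma$ by $n$ unit-capacity arcs in each direction, with cost equal to its length. Give supply $1$ to the points of $A$ and supply $-1$ to the points of $B$. An optimal matching gives a feasible flow of the same cost.

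Conversely, an integral flow splits into $n$ paths from $A$ to $B$ and some cycles. The paths can be found in NC, by pairing incoming with outgoing units at each vertex and then pointer jumping. By the triangle inequality, their endpoints form a perfect matching whose length is at most the cost of the flow. So an optimal integral flow yields an optimal matching.

Now apply Lemma 5, with $R$ at least $2N^2$ and at least the number of arcs. This makes the costs integral without changing the set of optimal integral flows. Claim 3 then gives a planar transportation instance. Its arc nodes have mass $1$, and each other vertex has some degree $\delta$ and some mass $f$ with $0\le f\le\delta$.

We replace each of the latter vertices by the following gadget of Sankowski [San18], whose edges have weight $0$.

- There are rows $f,f+1,\dots,\delta$, and row $r$ has $r$ vertices.
- Between rows $r$ and $r+1$ there are $r+1$ connectors. Connector $j$ is joined to vertex $j$ of row $r+1$, and to those of the vertices $j-1$ and $j$ of row $r$ that exist.
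- The $\delta$ original edges attach to the last row, one per vertex, in their cyclic order.

The resulting graph is planar and bipartite. A gadget has $f$ more row vertices than connectors, so every perfect matching uses exactly $f$ of its original edges.

Every choice of $f$ original edges can be completed inside the gadget. Suppose that a set $I$ of $f$ vertices of row $r+1$ is already matched, where $r\ge f$. Match the other vertices of that row to their connectors, and choose an index $j_0\notin I$. Match connector $j\in I$ to vertex $j$ of row $r$ if $j<j_0$, and to vertex $j-1$ if $j>j_0$. This matches exactly $f$ vertices of row $r$, and we continue until row $f$.

Thus a minimum-weight perfect matching of this planar bipartite graph gives an optimal flow, and hence an optimal Euclidean matching. ∎

## 5 Conclusion

We showed that the low-order bits of distances on a polynomial grid can represent arbitrary binary weights. Under NC/poly reductions, this makes exact EWPM equivalent to $\mathsf{PlanarAssign}$ in two dimensions, and to $\mathsf{Assign}$ in every higher fixed dimension.

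Two questions remain. The first is whether $\mathsf{PlanarAssign}$ has an efficient parallel algorithm. This would settle the non-uniform version of Question 1 in the plane. The second is whether our reductions can be made uniform and of polynomial size at the same time. The main obstacle is that we know no explicit construction that matches the pigeonhole bound in Lemma 2(a).
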